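# On the Limits of Identifiability of Nonnegative Matrix Factorization with One Scattered Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Huang and Sidiropoulos proposed a determinant criterion for identifying $X=WH^\top$ when $H\ge0$ is sufficiently scattered and $W$ is any matrix of full column rank $r$. This note determines how far such a guarantee can go. We first show that *every* nonnegative matrix has a factorization of this kind, and that it is unique only in the separable case. The guarantee therefore depends on the normalization of the columns of $H$. We then allow the column sums of $H$ to differ by a factor $\kappa>1$, and find the exact amount of scattering needed for identifiability whenever $r\ge1+6\kappa^2/(\kappa-1)$. The determinant criterion succeeds on one side of this threshold, and no criterion succeeds on the other. For all $r\geq 3$ and $\kappa>1$, we determine the required scattering margin up to an absolute constant.

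## 1. Introduction

In nonnegative matrix factorization (NMF), one observes $X=WH^\top\in\mathbb R^{M\times N}$ of rank $r$ and wishes to recover $W\in\mathbb R^{M\times r}$ and $H\in\mathbb R_+^{N\times r}$, up to the order and scale of their columns. Early guarantees relied on separability [2]. Huang et al. [3] replaced it with the weaker *sufficiently scattered* condition, imposed on both factors. Volume minimization (VolMin) needs that condition on $H$ alone, provided the rows of $H$ sum to one [4, 5].

Fu, Huang and Sidiropoulos [1] sought to remove this proviso with the criterion

$$
\min_{W,H}\ \det(W^\top W)\quad\text{s.t.}\quad X=WH^\top,\quad H^\top\mathbf 1=\mathbf 1,\quad H\ge0. \tag{1}
$$

Their Theorem 1 states that (1) recovers every sufficiently scattered $H$, for any $W$ of full column rank. The proof takes the true factor to have unit column sums, on the grounds that columns can be rescaled. But rescaling can destroy sufficient scattering. The argument is valid for factors that are sufficiently scattered and have *equal column sums at the same time*. Without this qualification the statement is false, as a $3\times4$ example in Section 6 shows.

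One may hope to remove or weaken the qualification with a better proof or a different criterion. We show that it cannot be removed, because sufficient scattering alone places no restriction on nonnegative data. It can be weakened, at a price that we compute exactly once $r$ is large enough for the given imbalance. In that range, (1) tolerates as little scattering as any criterion can.

## 2. Background

Throughout, $r\ge3$, and a *factorization* is an identity $X=WH^\top$ with $H\ge0$ and both factors of full column rank $r$. As in [1], the signs of $W$ are unrestricted. Two factorizations are *equivalent* if their $H$-factors differ by a permutation and scaling of columns.

**Definition 1 (Identifiability).** A class $\mathcal H$ of nonnegative matrices is *identifiable* if any two factorizations of the same matrix with $H$-factors in $\mathcal H$ are equivalent. Criterion (1) *identifies* $\mathcal H$ if, for every factorization with $H\in\mathcal H$, problem (1) attains its minimum and all its minimizers are equivalent to that factorization.

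If a class is not identifiable, no method can recover all its members. To measure scattering, let

$$
\mathcal L_s=\{x\in\mathbb R^r:\mathbf 1^\top x\ge\sqrt s\,\|x\|\},\qquad \mathcal C_s=\mathcal L_s\cap\mathbb R^r_+,
$$

where the norm is Euclidean. The dual cones are [6, Lemma 2]

$$
\mathcal L_s^*=\mathcal L_{r-s},\qquad \mathcal C_s^*=\mathbb R^r_++\mathcal L_{r-s}\qquad(1\le s\le r-1). \tag{2}
$$

**Definition 2 (Scattering).** For $1\le s\le r-1$, a matrix $H\ge0$ is *$s$-scattered* if $\mathcal C_s\subseteq\operatorname{cone}(H^\top)$. It is *separable* if it is $1$-scattered. It is *sufficiently scattered* if it is $(r-1)$-scattered and $\operatorname{cone}(H^\top)^*=\{a:Ha\ge0\}$ meets the boundary of $\mathcal L_1$ only along the rays of the coordinate vectors $e_1,\dots,e_r$.

The first notion is the expanded condition ($p$-SSC) studied by Barbarino, Gillis and Saha [6], with $s=p^2$. It goes back to the uniform pixel purity level of Lin et al. [5]. A larger $s$ is a weaker assumption, and $H$ is sufficiently scattered exactly when it is $s$-scattered for some $s<r-1$ [6, Section 2.2].

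The work closest to ours is that of Abdolali, Barbarino and Gillis [7]. For row-stochastic $H$, they maximize the volume of a simplex inside the polar of the centered data. With the sample mean as center, this is criterion (1). They observed that the center matters: their guarantee under sufficient scattering needs the barycenter of the true simplex, whereas under separability any interior point works.

They also gave an intermediate sufficient condition [7, Theorem 3]. It requires $\operatorname{cone}(H^\top)$ to contain all $0/1$ vectors with $\lceil r/2\rceil$ ones, so it does not cover $s$-scattered factors in general when $s>\lceil r/2\rceil$. Moreover, in their row-stochastic setting VolMin identifies the model in any case. Without row sums, it remains to decide whether the model is identifiable at all. We study this through the following classes.

**Definition 3 (Imbalance).** For $\kappa\ge1$, let $\mathcal H(s,\kappa)$ consist of the $s$-scattered matrices, with $r$ columns and any number of rows, whose largest column sum is at most $\kappa$ times their smallest.

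These classes grow with both $s$ and $\kappa$. The proof in [1] shows that (1) identifies $\mathcal H(s,1)$ for all $s<r-1$.

## 3. Main Results

Our first result concerns sufficient scattering with no control on the column sums.

**Theorem 1.** *Let $X$ be a nonnegative matrix of rank $r$, or more generally any rank-$r$ matrix that has a factorization. Let $f$ be the number of facets of $\operatorname{cone}(X)$.*

*(a) For every $s\in(r-2,r-1)$, the matrix $X$ has at least $\lceil f/r\rceil$ inequivalent factorizations whose $H$-factors are $s$-scattered, and hence sufficiently scattered.*

*(b) The factorization of $X$ with sufficiently scattered $H$ is unique up to equivalence if and only if $X$ has a factorization with separable $H$.*

*(c) The bound $r-2$ is sharp: some nonnegative matrix of rank $r$ has no factorization with $(r-2)$-scattered $H$.*

Thus *every* nonseparable instance of the model in [1] has a competitor that satisfies the same hypotheses. For fixed $r$, data at the vertices of a cyclic polytope have $\Omega(N^{\lfloor (r-1)/2\rfloor})$ competitors.

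A bound on the imbalance restores identifiability. Put $\gamma=(\kappa-1)/(\kappa+1)$ and

$$
s_\star=\min_{j\in\{0,\dots,r-1\}}\frac{\big((j+2)\kappa+r-1-j\big)^2}{(j+4)\kappa^2+r-1-j},
$$

$$
s_0=\frac{4\kappa(r+1-2\kappa)}{(\kappa+1)^2}=(1-\gamma^2)r-(1+\gamma)(1+3\gamma).
$$

**Theorem 2.** *Let $1\le s\le r-1$ and $\kappa\ge1$.*

*(a) If $s\ge s_\star$, then $\mathcal H(s,\kappa)$ is not identifiable, even if the column sums of $H$ are known.*

*(b) If $s<s_0$, then (1) identifies $\mathcal H(s,\kappa)$.*

*(c) If $\kappa>1$ and $r\ge1+6\kappa^2/(\kappa-1)$, then $s_0\ge 12$, $\;0\le s_\star-s_0\le\gamma^2/(s_0-2)$, and*

$$
\mathcal H(s,\kappa)\text{ is identifiable}\iff\text{(1) identifies }\mathcal H(s,\kappa)\iff s<s_\star .
$$

For fixed $\kappa$, the threshold is $s_0+O(1/r)$. Imbalance therefore costs a constant fraction of the rank, and the fraction that remains, $4\kappa/(\kappa+1)^2$, is the constant in Kantorovich's inequality. For fixed $r$, the term $j=0$ shows that $s_\star\to1$ as $\kappa\to\infty$. So separability is the only level that tolerates arbitrary imbalance.

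At $\kappa=1$, part (b) is the valid form of the theorem in [1]. For $\kappa>1$, it does not follow from that theorem by normalizing columns, since it covers factors whose normalized versions are not sufficiently scattered (Section 6).

The last result holds for all parameters, including nearly equal column sums.

**Theorem 3.** *Let $\kappa>1$ and $1\le s\le r-1$. If $r-1-s\le r\gamma^2/4$, then $\mathcal H(s,\kappa)$ is not identifiable. If $r-1-s\ge10r\gamma^2$, then (1) identifies it.*

In particular, for every $r\ge 3$, sufficient scattering alone tolerates no imbalance, however small. Table 1 summarizes the results.

**Table 1.** Scattering levels for which the model is identifiable.

| Column sums of $H$ | (1) identifies the class | No criterion does |
|---|---|---|
| Equal | $s<r-1$, by [1] | |
| Ratio at most $\kappa$, any $r$ | $s\le r-1-10r\gamma^2$ | $s\ge r-1-r\gamma^2/4$ |
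| Ratio at most $\kappa$, $r\ge1+6\kappa^2/(\kappa-1)$ | $s<s_\star$ | $s\ge s_\star$ |
| Arbitrary | $s=1$, cf. [7] | $s>1$ |

## 4. Proof of Theorem 1

The construction uses lexicographic ordering, a device familiar from linear programming [9]. Any flag of faces of a cone gives coordinates in which the first nonzero entry of each point is positive. We need the first *two*.

**Lemma 1.** *Let $P$ be a pointed polyhedral cone of dimension $r$, and let $v\in P$ span an extreme ray. There is a basis $v_1,\dots,v_r\in P$ of $\operatorname{span}P$, with $v_r=v$, in which the first two nonzero coordinates of every point of $P$, as far as they exist, are positive.*

*Proof.* Choose faces $P=F_1\supset\dots\supset F_r=\operatorname{cone}(v)$ with $\dim F_i=r+1-i$. We construct a basis $v_i,\dots,v_r$ with the stated property for $F_i$, by downward induction from $v_r=v$.

Given $v_{i+1},\dots,v_r$, pick $u\in F_i\setminus F_{i+1}$ and consider the nonempty polyhedron

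$$
R=\Big\{b\in\mathbb R^{r-i}:u+\sum_{j>i}b_jv_j\in F_i\Big\}.
$$

Its recession cone consists of the coordinate vectors of points of $F_{i+1}$, which are lexicographically nonnegative by induction. Now $R$ is the sum of this cone and the convex hull of a finite set. The lexicographically least point $b^*$ of that set is therefore the least point of $R$. Set $v_i=u+\sum_{j>i}b_j^*v_j$.

Since $F_{i+1}$ is a facet of $F_i$, each point of $F_i\setminus F_{i+1}$ equals $\alpha(u+\sum_{j>i}b_jv_j)$ for some $\alpha>0$ and $b\in R$. Its new coordinates are $\alpha(1,b-b^*)$, which have the required property. Points of $F_{i+1}$ have it by induction. ∎

Let $P=\operatorname{range}(X^\top)\cap\mathbb R^N_+$. Factorizations of $X$ correspond to bases of $\operatorname{range}(X^\top)$ contained in $P$, taken as the columns of $H$. Such a basis exists by hypothesis; if $X\ge0$, take $r$ independent rows of $X$. Hence $P$ is pointed and $r$-dimensional. It is linearly isomorphic to the dual of $\operatorname{cone}(X)$ within $\operatorname{range}(X)$, so it has $f$ extreme rays.

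**Part (a).** Fix an extreme ray of $P$, apply Lemma 1, and set

$$
H=[\varepsilon^{-1}v_1,\ \varepsilon^{-2}v_2,\ \dots,\ \varepsilon^{-r}v_r],\qquad 0<\varepsilon<1.
$$

Then $\operatorname{cone}(H^\top)^*$ is generated by the vectors $(\varepsilon a_1,\dots,\varepsilon^ra_r)$, where $\sum_l a_lv_l$ runs over a fixed finite set of generators of $P$. It suffices to show that these vectors lie in $\mathcal C_s^*$ for small $\varepsilon$.

A vector $x$ with two zero entries satisfies $(\mathbf 1^\top x)^2\le(r-2)\|x\|^2$. Since $s>r-2$, compactness gives $c>0$ such that $x_i+x_j\ge c$ whenever $i\ne j$, $x\in\mathcal C_s$ and $\mathbf 1^\top x=1$.

If $a$ has only one nonzero entry, it is nonnegative and there is nothing to prove. Otherwise, let $i<j$ index its first two nonzero entries. Both are positive, so for every such $x$,

$$
\sum_l\varepsilon^la_lx_l\ \ge\ \varepsilon^j\big(c\min\{a_i,a_j\}-\varepsilon\|a\|_\infty\big).
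$$

This is positive for small $\varepsilon$, and so $H$ is $s$-scattered.

Thus each of the $f$ extreme rays occurs as a column of some $s$-scattered factor. An equivalence class accounts for at most $r$ rays, which proves (a).

**Part (b).** Let $H$ be a sufficiently scattered factor of $X$. Then $e_k\in\operatorname{cone}(H^\top)^*\subseteq\mathcal L_1$. The ray of $e_k$ is extreme in $\mathcal L_1$, hence also in $\operatorname{cone}(H^\top)^*$. The map $a\mapsto Ha$ takes this cone isomorphically onto $P$, so the columns of $H$ span $r$ distinct extreme rays of $P$.

Uniqueness follows if $f=r$, and it fails by (a) if $f>r$. Finally, $f=r$ holds exactly when some factor satisfies $\{a:Ha\ge0\}=\mathbb R^r_+$, which is separability.

**Part (c).** Let the columns of $X$ be the vectors $(1,b)$ with $b\in\{0,1\}^{r-1}$. The extreme rays of $P$ are given by the $r-1$ pairs of functions $b\mapsto b_k$ and $b\mapsto1-b_k$.

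An $(r-2)$-scattered factor would be sufficiently scattered, so its columns would span $r$ of these rays. Two columns, say $i$ and $j$, would come from the same pair, and no row of $H$ would vanish in both. Then $\mathbf 1-e_i-e_j\in\mathcal C_{r-2}$ would lie outside $\operatorname{cone}(H^\top)$, a contradiction. **Q.E.D.**

## 5. Proofs of Theorems 2 and 3

We use one lemma to build ambiguous instances and another to certify recovery.

**Lemma 2.** *Let $A$ be invertible and not a scaled permutation matrix. Suppose all columns of $A$ and $A^{-1}$ lie in $\mathcal C_s^*$, and that $d$ and $A^\top d$ are entrywise positive. Then some matrix has two inequivalent factorizations whose $H$-factors are $s$-scattered and have column sums $d$ and $A^\top d$.*

*Proof.* By hypothesis, both

$$
K=\{x\ge0:A^\top x\ge0\}\quad\text{and}\quad A^\top K=\{y\ge0:A^{-\top}y\ge0\}
$$

contain $\mathcal C_s$. The point $d$ is interior to the polyhedral cone $K$, so it is a strictly positive combination of a finite set of generators of $K$. Take the terms of this combination as the rows of $H$. The rows of $H$ and $HA$ generate $K$ and $A^\top K$, and they sum to $d$ and $A^\top d$. For any $W$ of full column rank, $WH^\top=(WA^{-\top})(HA)^\top$. ∎

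The next proof starts, as in [1], with a change of basis and uses Hadamard's inequality. The reduction to extreme points also appears in [7]. The new step is to enclose the competing directions in an ellipsoid whose matrix has small *diagonal*, even if it has a large eigenvalue.

**Lemma 3.** *Let $H$ be $s$-scattered, multiplied by a positive scalar so that $d=H^\top\mathbf 1$ satisfies $\mathbf 1^\top d=s$. Put $\Delta=s-\|d\|^2$ and $\beta=1-1/s$. If some $\nu>0$ satisfies*

$$
\nu+\beta d_i^2+\frac{d_i^2(1-d_i)^2}{\nu}<\Delta\qquad(i=1,\dots,r), \tag{3}
$$

*then (1) identifies $\{H\}$.*

*Proof.* The feasible points of (1) are the pairs $(WA^{-\top},HA)$ with $A$ invertible, $HA\ge0$ and $A^\top d=\mathbf 1$. The objective is proportional to $(\det A)^{-2}$. Write $D=\operatorname{Diag}(d)$ and $B=DA$. The choice $B=I$ is feasible, so it suffices to show that $|\det B|<1$ unless $B$ is a permutation matrix.

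Let $Q(y)=(\mathbf 1^\top y)^2/s-\|y\|^2$. Since $Q(d)=\Delta>\nu>0$, the point $d$ is interior to $\mathcal L_s$. Hence $d^\top a>0$ for every nonzero $a\in\mathcal L_{r-s}$. By (2), each column of $B$ is a convex combination of $e_1,\dots,e_r$ and one point of

$$
E=\{Da:\ a\in\mathcal L_{r-s},\ d^\top a=1\}.
$$

Take $Da\in E$ and any $x\in\mathbb R^r$. Put $\tau=a^\top x$ and $w=\mathbf 1-d$. The vector $\tau d-x$ is orthogonal to $a$, so neither it nor its negative is interior to $\mathcal L_s$. Therefore

$$
0\ge Q(\tau d-x)=\Delta\tau^2-2\tau\,w^\top x+Q(x)\ge(\Delta-\nu)\tau^2-\frac{(w^\top x)^2}{\nu}+Q(x).
$$

As $x$ is arbitrary, every $b\in E$ satisfies

$$
bb^\top\preceq\Gamma:=\frac1{\Delta-\nu}\,D\Big(I-\frac{\mathbf 1\mathbf 1^\top}{s}+\frac{ww^\top}{\nu}\Big)D .
$$

Condition (3) says that $\Gamma_{ii}<1$ for all $i$. Adding a small multiple of $I$ preserves both properties and makes $\Gamma$ positive definite.

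Consider an $r\times r$ matrix with $m\ge1$ columns in $E$ and coordinate vectors as its other columns. Its determinant is zero or, up to sign, a minor of those $m$ columns on some set $S$ of $m$ rows. For $b\in E$ we have $\|\Gamma_{SS}^{-1/2}b_S\|\le1$. Two applications of Hadamard's inequality bound the absolute value of this minor by

$$
(\det\Gamma_{SS})^{1/2}\le\prod_{i\in S}\Gamma_{ii}^{1/2}<1 .
$$

By multilinearity, $\det B$ is a convex combination of such determinants and of determinants whose columns are all coordinate vectors. If $|\det B|\ge1$, every term of positive weight must come from a permutation matrix. Two permutation matrices cannot differ in exactly one column. Hence each column of $B$ has just one constituent of positive weight, and $B$ is a permutation matrix. ∎

**Proof of Theorem 2(a).** It suffices to treat $s=s_\star$. Let $j$ attain the minimum defining $s_\star$, and put

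$$
d=(\kappa\mathbf 1_{j+1},\mathbf 1_{r-1-j}),\qquad y=d+\kappa e_1,\qquad \mu=\frac{\|y\|^2}{\mathbf 1^\top y}.
$$

Then $\mathbf 1^\top y=s\mu$ and $\|y\|^2=s\mu^2$. Consequently $\tilde a=\mu\mathbf 1-y$ satisfies

$$
\mathbf 1^\top\tilde a=(r-s)\mu,\qquad\|\tilde a\|^2=(r-s)\mu^2,\qquad\tilde a^\top y=0,
$$

so $\tilde a\in\mathcal L_{r-s}$. The number $\mu$ is a positively weighted mean of the entries of $y$, of which $y_1$ is strictly the largest. Thus $\tilde a_1<0$.

Set $a=\tilde a/|\tilde a_1|$ and $A=[a,e_2,\dots,e_r]$. Since $a_1=-1$, we have $A^{-1}=A$. Since $a^\top y=0$, we have $a^\top d=\kappa$, so $A^\top d=d$. The vector $a$ has entries of both signs, so $A$ is not a scaled permutation. Lemma 2 now gives two inequivalent factorizations in $\mathcal H(s,\kappa)$ with the same column sums.

**Proof of Theorem 2(b).** Scale $H\in\mathcal H(s,\kappa)$ as in Lemma 3. Define $h$ and $t$ by $h=\max_id_i=(1+\gamma)t$. Since $\kappa=(1+\gamma)/(1-\gamma)$, we have $|d_i-t|\le\gamma t$ for all $i$. Squaring and summing gives

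$$
\Delta\ge s(1-t)^2+\big((1-\gamma^2)r-s\big)t^2. \tag{4}
$$

Let $g=h(|1-t|+\gamma t)$. Then $d_i|1-d_i|\le g$ for all $i$, and $g>0$ because $d\ne\mathbf 1$. With $\nu=g$, the left side of (3) is at most $\beta h^2+2g$. Substituting $(1-\gamma^2)r=s_0+(1+\gamma)^2+2\gamma(1+\gamma)$ into (4) yields

$$
\Delta-\beta h^2-2g\ \ge\ \frac{(s|1-t|-h)^2}{s}+(s_0-s)t^2. \tag{5}
$$

The right side is positive when $s<s_0$, so Lemma 3 applies.

**Proof of Theorem 2(c).** The hypothesis on $r$ is equivalent to

$$
(r-1)\gamma(1-\gamma)\ge3(1+\gamma)^2. \tag{6}
$$

Since $s_0=(1+\gamma)\big((r-1)(1-\gamma)-4\gamma\big)$, it follows that

$$
\gamma s_0\ge(1+\gamma)(3+6\gamma-\gamma^2)\ge3+9\gamma,\qquad s_0\ge12. \tag{7}
$$

We first locate $s_\star$. Let

$$
y^{(j)}=\big(2(1+\gamma),\ (1+\gamma)\mathbf 1_j,\ (1-\gamma)\mathbf 1_{r-1-j}\big).
$$

Direct calculation gives $\mathbf 1^\top y^{(j)}=s_0+\rho_j$ and $\|y^{(j)}\|^2=s_0+2\rho_j$, where

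$$
\rho_j=2(1+\gamma)(1+2\gamma)-(r-1)\gamma(1-\gamma)+2\gamma j .
$$

Hence

$$
s_\star=\min_j\frac{(\mathbf 1^\top y^{(j)})^2}{\|y^{(j)}\|^2}=s_0+\min_j\frac{\rho_j^2}{s_0+2\rho_j}.
$$

We have $\rho_0\le0$ by (6), and $\rho_{r-1}>0$. Consecutive values differ by $2\gamma$, so some $|\rho_j|\le\gamma$. This proves $0\le s_\star-s_0\le\gamma^2/(s_0-2)$.

In view of (a) and (b), it remains to verify (3) for $s_0\le s<s_\star$. In this range, (7) gives $\beta\ge1/2$ and

$$
s-s_0<\frac{\gamma^2}{s_0-2}\le\frac{4\gamma^2}{s}. \tag{8}
$$

We keep the notation of (b).

*Case 1: $1-t\ge\gamma t/3$.* By (7),

$$
s|1-t|-h\ge t\,(s\gamma/3-1-\gamma)\ge2\gamma t .
$$

By (8), the right side of (5) is positive, so $\nu=g$ works.

*Case 2: $1-t<\gamma t/3$.* Put $c=h-1$. Then $c>2\gamma t/3>0$, and $1-d_i\le1-t+\gamma t<2c$ for every $i$. Choose $\nu=hc$.

Order the columns so that $d_1=h$. The vector $(d+he_1)/t$ is a convex combination of vectors obtained from the $y^{(j)}$ by permuting their last $r-1$ entries. All of these are interior to $\mathcal L_s$, because $s<s_\star$. Hence

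$$
0<Q(d+he_1)=\Delta-2\nu-\beta h^2 .
$$

So (3) follows once each $x=d_i$ is shown to satisfy

$$
x^2(1-x)^2-\nu^2\le\beta\nu(h^2-x^2).
$$

If $1\le x\le h$, the left side is nonpositive and the right side is nonnegative. Otherwise $x=1-u$ with $0<u<2c$, and

$$
x^2u^2-\nu^2\le x^2(u^2-c^2)\le x^2c(u+c)\le\beta\nu(h+x)(u+c)=\beta\nu(h^2-x^2).
$$

Here we used $\nu\ge c\ge xc$, $\beta\ge1/2$ and $h+x\ge2x^2$. **Q.E.D.**

**Proof of Theorem 3.** For the lower bound, let

$$
m=\Big\lfloor\frac{r-1}2\Big\rfloor,\qquad\lambda=\frac{\kappa-1}{\kappa^2+1},\qquad\eta=\frac{m(\kappa-1)^2}{\kappa^2+1}.
$$

Then $r\gamma^2/4\le m\gamma^2\le\eta<m$, so it suffices to treat $s=r-1-\eta>1$. Define

$$
d=(1,\kappa\mathbf 1_m,\mathbf 1_m,1),\quad z=(0,-\mathbf 1_m,\kappa\mathbf 1_m,0),\quad T=\operatorname{Diag}(1,\kappa^{-1}\mathbf 1_m,\kappa\mathbf 1_m,1),
$$

omitting the final entry of each when $r$ is odd. Let $A=(I+\lambda ze_1^\top)T$.

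The first column of $A$ is $a=e_1+\lambda z$. It satisfies $\mathbf 1^\top a=\|a\|^2=1+\eta=r-s$, so $a\in\mathcal L_{r-s}$. The first column of $A^{-1}$ is $e_1-\lambda T^{-1}z$, a rearrangement of $a$. All other columns of both matrices are nonnegative. Since $z^\top d=0$, we have $A^\top d=Td$, a rearrangement of $d$. Lemma 2 shows that $\mathcal H(s,\kappa)$ is not identifiable.

For the upper bound, suppose first that $\gamma>1/(2r)$. Then

$$
r-1-s_0=(r+3)\gamma^2+4\gamma<10r\gamma^2,
$$

and Theorem 2(b) applies.

Now let $\gamma\le1/(2r)$. We prove recovery on the larger class with $s=r-1-4r\gamma^2\ge r-1-1/r$. With $t$ as before, put $\omega=(1-t)/t$. From $\mathbf 1^\top d=s$ we obtain

$$
(1-\gamma)\frac rs\le1+\omega\le(1+\gamma)\frac rs,\qquad\text{so}\qquad\frac1{2r}\le\omega\le\frac{11}{10}.
$$

Fix $i$ and write $d_i=t\zeta$, where $\zeta=1+\xi$ and $|\xi|\le\gamma\le1/6$. Then $|\zeta-\omega|\le7/6$. With $\nu=t^2\omega$, the left side of (3), divided by $t^2$, is

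$$
\begin{aligned}
\omega+\beta\zeta^2+\frac{\zeta^2(\omega-\xi)^2}{\omega}
&=1-\xi^2+\Big(2\zeta\omega-\frac{\zeta^2}s\Big)+\frac{\xi^2(\zeta-\omega)^2}{\omega}\\
&\le1+s\omega^2+\tfrac{49}{18}\,r\gamma^2 .
\end{aligned}
$$

By (4), $\Delta/t^2\ge1+s\omega^2+3r\gamma^2$, which is strictly larger. Lemma 3 applies. **Q.E.D.**

## 6. Validation and Discussion

The following examples can be checked by hand.

**A small ambiguous instance.** Let

$$
W=\begin{bmatrix}1&0&0\\0&3&0\\0&1&1\end{bmatrix},\quad
H^\top=\begin{bmatrix}3&3&0&0\\1&0&1&0\\0&1&0&1\end{bmatrix},\quad
X=\begin{bmatrix}3&3&0&0\\3&0&3&0\\1&1&1&1\end{bmatrix}.
$$

The cone $\operatorname{cone}(H^\top)^*$ is generated by $e_1,e_2,e_3$ and $a=(-1,3,3)\in\mathcal L_{25/19}$. So $H$ is $\frac{32}{19}$-scattered, and hence sufficiently scattered.

Exchanging rows 1 and 2 of $W$ and rows 2 and 3 of $H$ leaves $X$ unchanged. The new factor has the same rows as $H$, but its column $(0,0,1,1)^\top$ is not a multiple of any column of $H$. Thus [1, Theorem 1] needs the qualification stated in the Introduction, even when all matrices are nonnegative.

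**Comparison with VolMin.** Normalize the rows of this $H$ to sum to one, and take five copies of each of the first two. VolMin recovers the resulting factor [4, 5]. Its column sums are $d=(15/2,9/4,9/4)$. In the proof of Lemma 3, the matrix $B=[Da/6,e_2,e_3]$ is feasible and has $|\det B|=5/4$. So (1) strictly prefers a wrong factorization, and it does not cover every instance that VolMin covers.

**The threshold.** For $r=30$ and $\kappa=2$, Theorem 2(c) applies with $s_\star=s_0=24$. Allowing the column sums to differ by a factor of two thus moves the threshold from $29$ to $24$. The ambiguity at $s=24$ comes from

$$
d=(2\cdot\mathbf 1_4,\ \mathbf 1_{26}),\qquad a=\big(-1,\ -\tfrac15\mathbf 1_3,\ \tfrac15\mathbf 1_{26}\big).
$$

Below the threshold, recovery can hold although the normalized factor is not sufficiently scattered. Take $d=(2\cdot\mathbf 1_{10},\mathbf 1_{20})$ and $a=(-5\cdot\mathbf 1_{10},7\cdot\mathbf 1_{20})$. Since $a^\top d=40>0$, there is an $H$ whose rows generate $\{x\ge0:a^\top x\ge0\}$ and sum to $d$. We have $(\mathbf 1^\top a)^2/\|a\|^2=8100/1230>6.5$, so $H\in\mathcal H(23.5,2)$ and (1) recovers it. However, $Da$ lies in the dual cone of the rows of $HD^{-1}$, and $\|Da\|^2=1980>1600=(\mathbf 1^\top Da)^2$.

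**Scope.** We have not determined the exact threshold when $r<1+6\kappa^2/(\kappa-1)$. In that range, Theorems 2(a), 2(b) and 3 give bounds. The general impossibility results allow $W$ to have either sign, as in [1]. Knowing that $W\ge0$ may help other criteria, but it does not help (1), whose success depends only on $H$.

In summary, when $W$ is unrestricted, a test of sufficient scattering such as [8] certifies a nonseparable factorization only together with a normalization. For normalization by column sums, the additional scattering needed to absorb imbalance is of order $r\gamma^2$. The criterion of Fu, Huang and Sidiropoulos achieves this order for all parameters, and it attains the exact limit throughout the range of Theorem 2(c).
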